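# Sparse Helgason–Fourier Features: Near-Linear-Time Likelihoods on the Hyperbolic Plane for Light-Tailed Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Helgason–Fourier features make hyperbolic Gaussian process latent variable models scalable, but their error guarantee requires a number of features exponential in the radius of the embedding. We show that this exponential dependence is unavoidable for low-rank models and disappears when the features are sparse.

Fix the latent dimension $Q$ and an isotropic kernel whose spectrum has an exponentially decaying tail, such as the heat, HyLa or truncated Matérn spectrum. We construct deterministic features with $\mathrm{polylog}(1/\epsilon)$ nonzero coordinates per point that approximate the kernel within $\epsilon$ on all of hyperbolic space. For $Q=2$, they give the exact-kernel log-likelihood of $N$ observations in $\mathbb R^D$, and its gradient, to any inverse-polynomial accuracy in $\tilde O(ND)$ real arithmetic operations. The radius and spacing of the latents are arbitrary. For $Q\ge3$, the same holds up to a factor polynomial in the noise precision and the largest number of latents in a unit ball.

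We also prove two worst-case lower bounds. An accurate low-rank-plus-diagonal covariance needs rank $\Omega(N)$ already at radius $(\log N)/(Q-1)+O(1)$. An accurate hierarchically semiseparable covariance needs rank $\Omega(\log N)$ for $Q=2$ and $\Omega(N^{(Q-2)/(Q-1)})$ for $Q\ge3$, which our features attain up to polylogarithmic factors.

## 1 Introduction

Hyperbolic space is used to embed hierarchies because it has exponentially more room at larger radius. A method for hyperbolic dimensionality reduction should therefore remain affordable when the embedding uses that room.

The Gaussian process latent variable model (GP-LVM) [15] has cubic cost in the number $N$ of observations. Watanabe et al. [22] reduce this cost to $O(NM^2+M^3)$ with $M$ Random Helgason–Fourier Features (RHFF). On a ball of radius $R$, their uniform bound guarantees kernel error $\epsilon$ only when $M\gtrsim e^{2(Q-1)R}/\epsilon^2$. They list the resulting restriction to bounded domains as a limitation of the method. We ask how far this cost can be improved.

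Changing the sampling distribution cannot remove the exponential dependence. On suitable latents within radius $R$, every accurate low-rank-plus-diagonal covariance has rank $\Omega(e^{(Q-1)R})=\Omega(N)$ (Theorem 3).

We therefore give up low rank. RHFF samples plane waves at random points of the ideal boundary, whereas we expand the same waves in a wavelet basis of the boundary. There are infinitely many coordinates, but for light-tailed spectra each latent uses only polylogarithmically many (Proposition 1). The model is still a Bayesian linear model, and its sparsity pattern permits fast inference.

The table gives the costs for fixed $Q$ and a fixed light-tailed spectrum. Here $\beta$ is the noise precision, $\mu$ is the largest number of latents in a unit ball, and $\alpha=(Q-2)/(Q-1)$. Each algorithm returns the exact-kernel objective and its gradient within $\delta$. The notation $\tilde O$ hides powers of $\log(ND(1+\beta)(1+\|\mathbf Y\|_F)/\delta)$.

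| Dimension | Real arithmetic operations | Result |
|---|---|---|
| $Q=2$ | $\tilde O(ND)$ | Theorem 1 |
| $Q\ge3$ | $\tilde O(N^{3\alpha}+N^{2\alpha}D)$ | Theorem 1 |
| $Q\ge2$ | $\tilde O\big(ND(1+\beta\mu)^{(Q+1)/2}\big)$ | Theorem 2 |

None of these bounds involves $R$. The first row covers the dimension used for visualization and in the main experiments of [22].

Theorem 1 eliminates the weights along a tree, and Theorem 3 shows that the matrices it passes are of optimal size up to polylogarithmic factors. In the Euclidean plane, the same argument gives a lower bound of order $\sqrt N$. For this kind of inference, the hyperbolic plane is thus easier than the Euclidean one.

## 2 Related Work

**Hyperbolic kernels and random features.** Yu and De Sa [24] and Azangulov et al. [4] introduced hyperbolic versions of random Fourier features [18]. The latter prove that the variance of the positive semidefinite estimator is unbounded over the whole space. Manifold random features [17] treat non-compact spaces through bounded subregions. Earlier hyperbolic GP-LVMs [12, 23] use dense kernel matrices or inducing points. Barnes–Hut methods accelerate hyperbolic force sums [13, 20], but do not supply determinants. To our knowledge, no previous algorithm computes the hyperbolic GP likelihood to high accuracy in near-linear time at arbitrary radius.

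**Fast Euclidean Gaussian processes.** Hierarchical matrices are widely used for Gaussian likelihoods [3, 8]. Schäfer, Sullivan and Owhadi [19] prove near-linear complexity for elliptic Green's functions at homogeneously distributed points of a bounded Euclidean domain. Their complexity analysis uses polynomial volume growth. We borrow Alpert's multiwavelets [2], wavelet compression of operators [7], nested dissection [16], and the idea of ordering variables by scale [19].

**Hyperbolic separators.** Separator sizes $\log N$ and $N^{(Q-2)/(Q-1)}$ are known for hyperbolic graphs, from Benjamini, Schramm and Timár [6] and Kisfaludi-Bak [14]. Those results concern interactions of bounded range. An exponentially decaying kernel must be kept to distance of order $\log(1/\epsilon)$, and a hyperbolic ball of that radius has volume polynomial in $1/\epsilon$. Our features reduce this overhead to a polylogarithm. Lemma 2 adapts the separator argument to their supports.

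## 3 Background

Throughout, $Q\ge2$ is fixed, $n=Q-1$, $\rho=n/2$, and $N\ge2$. Constants $c,C>0$ and implied constants depend only on $Q$ unless stated otherwise.

### 3.1 Hyperbolic Space

We use the half-space model $\mathbb H^Q=\{x=(u,y):u\in\mathbb R^n,\ y>0\}$, which is isometric to the Lorentz model. Its distance satisfies

$$2\cosh d(x,x')-2=\frac{|u-u'|^2+(y-y')^2}{yy'}.\tag{1}$$

Gradients are expressed in the orthonormal frame $y\partial_{u_1},\dots,y\partial_{u_n},y\partial_y$.

### 3.2 Helgason–Fourier Representation

Let $B(x,\xi)$ be the Busemann function, with the sign convention of [22]. It vanishes at the origin $(0,1)$ and has gradient of norm one. The spherical functions satisfy [10, Ch. IV]

$$\phi_\lambda(d(x,x'))=\int e^{(\rho+i\lambda)B(x,\xi)}e^{(\rho-i\lambda)B(x',\xi)}\,d\xi,\qquad\phi_\lambda(0)=1,\tag{2}$$

where $d\xi$ is the uniform probability measure on the boundary. For real $\lambda$, Harish-Chandra's estimate is

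$$|\phi_\lambda(r)|\le\phi_0(r)\le C(1+r)e^{-\rho r}.\tag{3}$$

In the boundary coordinate $b\in\mathbb R^n$, we have $e^B=y(1+|b|^2)/(y^2+|u-b|^2)$ and $d\xi=a_n(1+|b|^2)^{-n}db$, with $a_n$ a normalizing constant. For real $\lambda$, (2) becomes

$$\phi_\lambda(d(x,x'))=\langle e_{\lambda,x},e_{\lambda,x'}\rangle_{L^2(\mathbb R^n)},\qquad e_{\lambda,x}(b)=\sqrt{a_n}\left(\frac{y}{y^2+|u-b|^2}\right)^{\rho+i\lambda}.\tag{4}$$

We consider kernels

$$k(r)=\int_{[0,\infty)}\phi_\lambda(r)\,p(d\lambda),\tag{5}$$

where $p$ is a probability measure, and write $k(x,x')=k(d(x,x'))$. For the upper bounds we assume $\mathbb E_p\lambda<\infty$. Given $0<\epsilon\le1/2$, define the *bandwidth* $\Lambda$ and the quantity $L$ by

$$\Lambda=\min\Big\{\Lambda'\ge1:\int_{(\Lambda',\infty)}(1+\rho+\lambda)\,p(d\lambda)\le\frac\epsilon4\Big\},\qquad L=\log\frac\Lambda\epsilon.$$

We call $p$ *light-tailed* if its tail decays at least exponentially. Then $\Lambda=O_k(\log(1/\epsilon))$. The heat and HyLa spectra have $\Lambda=O_k(\sqrt{\log(1/\epsilon)})$. The Matérn spectra, truncated as in [22], have $\Lambda=O_k(1)$. All five spectra evaluated there are therefore light-tailed.

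### 3.3 Objective Function and Cost Model

For latents $x_1,\dots,x_N$ and data $\mathbf Y\in\mathbb R^{N\times D}$, put $\mathbf K=[k(x_i,x_j)]$ and $\mathbf C=\mathbf K+\beta^{-1}\mathbf I$. The exact-kernel objective is

$$\ell=\frac D2\log\det\mathbf C+\frac12\operatorname{tr}(\mathbf C^{-1}\mathbf Y\mathbf Y^\top).\tag{6}$$

The latent prior of [22] adds $O(N)$ operations, so we omit it. To *evaluate the model within $\delta$* means to compute $\ell$, $\partial\ell/\partial\log\beta$, and every $\nabla_{x_i}\ell$, each with additive error at most $\delta\le1$.

We count exact real operations. Elementary functions, the floor function, and the usual quadtree operation of finding the smallest common dyadic ancestor [9] have unit cost. Quadrature and wavelet tables depend only on $k$ and $\epsilon$ and are precomputed.

## 4 Sparse Helgason–Fourier Features

The construction has three integer parameters: a number $q$ of frequencies, a polynomial order $P$, and a number $J$ of scales.

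### 4.1 Frequencies

Let $(\lambda_j,w_j)_{j\le q}$ be the Gaussian quadrature rule for the restriction of $p$ to $[0,\Lambda]$. Its weights are nonnegative and sum to at most one, and it is exact through degree $2q-1$. If the restriction is supported on at most $q$ points, we use those points.

### 4.2 Boundary Wavelets

Dyadic cubes in $\mathbb R^n$ are half-open. We write $|I|$ for the side of $I$ and $3I$ for its concentric triple. The *home cube* of $x=(u,y)$ is the dyadic cube containing $u$ whose side $h(x)$ lies in $(y/2,y]$. The point $x$ *uses* the cubes

$$\mathcal T(x)=\{I:\ h(x)\le|I|\le2^Jh(x),\ u\in3I\}.$$

There are $3^n(J+1)$ of them, and they depend only on the home cube. Below the top scale, the parent of a used cube is also used. Hence the unused children of used cubes partition the union of the top cubes. Call this partition $\mathcal P(x)$.

A *polynomial* on a cube will have degree less than $P$ in each variable. Let $\mathcal W_I$ consist of the functions that are supported on $I$, polynomial on each child of $I$, and orthogonal to the polynomials on $I$. These multiwavelet spaces [2] are mutually orthogonal and have dimension $(2^n-1)P^n$. Fix a real orthonormal basis of each.

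Define $\Pi_xf$ in two steps. First interpolate $f$ at the tensor Chebyshev points of every cube of $\mathcal P(x)$, and extend by zero. Then project orthogonally onto $\bigoplus_{I\in\mathcal T(x)}\mathcal W_I$.

The feature vector $\Phi(x)$ lists the real and imaginary parts of the basis coefficients of $\sqrt{w_j}\,\Pi_xe_{\lambda_j,x}$, for $j\le q$. Thus

$$\hat k(x,x'):=\Phi(x)^\top\Phi(x')=\sum_jw_j\operatorname{Re}\langle\Pi_xe_{\lambda_j,x},\Pi_{x'}e_{\lambda_j,x'}\rangle.\tag{7}$$

Each cube carries $m=2q(2^n-1)P^n$ coordinates, and each point uses $s=3^n(J+1)m$ coordinates. Derivatives of $\Phi$ are always taken with the home cube held fixed.

**Proposition 1.** *Let $k$ satisfy (5) with $\mathbb E_p\lambda<\infty$, and let $0<\epsilon\le1/2$. For suitable $q=\Theta(\Lambda L)$, $P=\Theta(\Lambda+L)$ and $J=\Theta(L)$,*

$$|\hat k(x,x')-k(x,x')|\le\epsilon,\qquad\|\nabla_x\hat k(x,x')-\nabla_xk(x,x')\|\le\epsilon$$

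*for all $x,x'\in\mathbb H^Q$. The vector $\Phi(x)$ has at most*

$$s=O\big(\Lambda L^2(\Lambda+L)^{Q-1}\big)$$

*nonzero coordinates and can be computed in $O(s^2)$ operations.*

*Proof.* See Appendix A. ∎

## 5 Fast Evaluation of the Model

Let $\boldsymbol\Phi$ have rows $\Phi(x_i)^\top$, keeping only the at most $Ns$ columns in use. Let $\hat\ell$ be (6) with covariance $\boldsymbol\Phi\boldsymbol\Phi^\top+\beta^{-1}\mathbf I$.

**Lemma 1.** *Put $\Gamma=ND(1+\beta)(1+\|\mathbf Y\|_F)$ and*

$$\epsilon=\frac{c\,\delta}{(1+\mathbb E_p\lambda)\Gamma^4}.\tag{8}$$

*For sufficiently small $c$, the value and derivatives of $\hat\ell$ evaluate the model within $\delta/2$.*

*Proof.* See Appendix B. ∎

Theorems 1 and 2 use this $\epsilon$. In particular $\log N=O(L)$. For a fixed light-tailed spectrum, $s$ is polynomial in $\log(\Gamma/\delta)$.

### 5.1 Elimination along a Cluster Tree

A *cluster tree* is a rooted binary tree whose leaves are the latents. We identify a node with the set of leaves below it. The *width* of the tree is the largest number of columns used both inside and outside a node. Define

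$$\tau_2(N)=\log N,\qquad\tau_Q(N)=N^{(Q-2)/(Q-1)}\quad(Q\ge3).$$

**Proposition 2.** *For the features of Proposition 1, any $N$ latents have a cluster tree of depth $O(\log N)$ and width $O(s\,\tau_Q(N))$. For $Q=2$ its width is $O(m(J+\log N))$. It can be built in $O(Ns\log^2N)$ operations.*

**Theorem 1.** *Let $k$ satisfy (5) with $\mathbb E_p\lambda<\infty$, and take $s$ from Proposition 1 at accuracy (8). For arbitrary latents, the model can be evaluated deterministically within $\delta$ in*

$$O\big(Ns(s+D)\log N\big)\quad\text{operations if }Q=2.$$

*For $Q\ge3$, $O(t^2(t+D)\log^4N)$ operations suffice, where $t=s\,\tau_Q(N)$.*

*Proof.* We integrate out the weights from the leaves of the cluster tree to its root. Appendix C proves both statements. ∎

**Discussion.** In the plane, the cost has the form of the RHFF cost, with $M$ replaced by $s$ and an extra factor $\log N$. For a truncated spectrum, $s=O_k(\log^3(\Gamma/\delta))$.

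### 5.2 Local Computation in Higher Dimension

The second algorithm orders the columns from fine to coarse. Each pivot of the determinant then depends, up to a small error, only on latents lying below its own cube or below nearby cubes.

**Theorem 2.** *In the setting of Theorem 1, let $\mu$ be the largest number of latents in a ball of radius one. For every fixed $Q\ge2$, the model can be evaluated deterministically within $\delta$ in*

$$O\big(Ns^2g^{Q+1}+NsgD\big)\quad\text{operations},\qquad g=O\big(\sqrt{1+\beta\mu}\;L^{5/2}\big).$$

*Proof.* See Appendix D. ∎

## 6 Lower Bounds

We now allow an arbitrary positive definite approximation $\hat{\mathbf C}$, which may depend on the latents. Write $\mathrm{KL}$ for $\mathrm{KL}(\mathcal N(0,\mathbf C)\,\|\,\mathcal N(0,\hat{\mathbf C}))$. This is the expected excess objective per observed dimension when the exact model generates the data.

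**Theorem 3.** *Fix any kernel (5) and any $\beta>0$. There is $c=c(Q,k,\beta)>0$ such that the following hold for all sufficiently large $N$.*

*(a) There are $N$ latents in a ball of radius $(\log N)/(Q-1)+O(1)$ with this property. If $\hat{\mathbf C}$ is a diagonal matrix plus a matrix of rank $r$, and $\mathrm{KL}\le cN$, then $r\ge cN$.*

*(b) There are $N$ latents for which every cluster tree has a node $v$ with this property. If the off-diagonal entries of $\hat{\mathbf C}-\mathbf C$ have magnitude at most $\epsilon\le1/4$, then*

$$\operatorname{rank}\hat{\mathbf C}[v,v^c]\ge c\min\{\tau_Q(N),\epsilon^{-2}\}.$$

*If instead $\mathrm{KL}\le c\,\tau_Q(N)$, then this rank is at least $c\,\tau_Q(N)$.*

*Proof.* We find many close pairs of latents that are separated by the relevant cut and interact weakly with one another. See Appendix E. ∎

**Discussion.** Part (a) covers RHFF with any choice of frequencies, directions and weights, as well as inducing-point covariances with diagonal corrections. On these latents RHFF needs $M=\Omega(N)$, which makes its cost cubic.

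Part (b) covers every sparse feature model, because the rank of the block $[v,v^c]$ is at most the number of shared columns. It also covers hierarchically semiseparable matrices, which are defined by bounding these ranks. Consequently, the width in Proposition 2 is optimal up to a factor $O_k(s)$ whenever $\epsilon\le\min\{1/4,\tau_Q(N)^{-1/2}\}$. Our features also meet the divergence criterion: by (12) below, $\mathrm{KL}\le(\beta N\epsilon)^2$ when $\beta N\epsilon\le1/2$.

For the Gaussian kernel on $\mathbb R^Q$, the proof of (b) applies to a $Q$-dimensional grid and gives $N^{(Q-1)/Q}$ in place of $\tau_Q(N)$. Negative curvature thus lowers the dimension relevant to elimination by one.

## 7 Conclusion

The exponential dependence on radius in hyperbolic GP-LVMs is a consequence of using low rank. For light-tailed spectra, sparse features give the exact-kernel objective and gradient to high accuracy in near-linear arithmetic time on the whole hyperbolic plane. The same holds in any fixed dimension when $\beta\mu$ is polylogarithmic.

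**Limitations.** The results concern exact real arithmetic, and we have not implemented the algorithms. The constants and logarithmic powers grow with $Q$. Untruncated Matérn spectra are not light-tailed, so the near-linear guarantees do not cover them. Theorem 3 bounds ranks and is not a time lower bound for arbitrary algorithms. We leave open near-linear time for $Q\ge3$ without a bound on $\beta\mu$. We bound the cost of one evaluation, and not the number of optimization steps.

## A Proof of Proposition 1

We use two facts about interpolation in $P$ Chebyshev points of $[-1,1]$ [21, Theorems 8.2 and 15.2]. The interpolation operator has norm at most $P$ in the supremum norm. If $f$ is analytic and bounded by $A$ in the ellipse with foci $\pm1$ and semiaxis sum $\varrho>1$, the interpolation error is at most

$$4A\varrho^{1-P}/(\varrho-1).\tag{9}$$

### A.1 Discretizing the Frequency

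Take $x'$ to be the origin in (2). If $|\operatorname{Im}\lambda|\le\rho$, the integrand has modulus $e^{tB}$ for some $t\in[0,2\rho]$. Since $\int e^{2\rho B}d\xi=1$, Jensen's inequality gives

$$|\phi_\lambda(r)|\le1,\qquad|\partial_r\phi_\lambda(r)|\le\rho+|\lambda|\qquad\text{for every }r\ge0.$$

Both functions are entire in $\lambda$. Discarding frequencies above $\Lambda$ changes $k$ and $k'$ by at most $\epsilon/4$.

The ellipse with $\varrho=1+1/\Lambda$, rescaled to $[0,\Lambda]$, lies in $|\operatorname{Im}\lambda|\le1/2\le\rho$. By (9), both functions are within $C\Lambda^2e^{-q/\Lambda}$ of polynomials of degree $2q-1$ on $[0,\Lambda]$. The quadrature rule is positive and integrates those polynomials exactly. Therefore $q=\Theta(\Lambda L)$ makes its error at most $\epsilon/4$ for both $k$ and $k'$, uniformly in $r$.

### A.2 Approximating a Plane Wave

Fix $x$ and $\lambda\in[0,\Lambda]$. Put $\Delta(b)=y^2+|u-b|^2$ and $e=e_{\lambda,x}$. Let $f$ be any of

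$$e,\qquad y\partial_ye=(\rho+i\lambda)\Big(1-\frac{2y^2}\Delta\Big)e,\qquad y\partial_{u_j}e=-(\rho+i\lambda)\frac{2y(u_j-b_j)}\Delta e.$$

Then $|f|\le C\Lambda(y/\Delta)^\rho$. Integration gives

$$\|f\|_2\le C\Lambda,\qquad\|f\mathbf 1_{|b-u|>Ty}\|_2\le C\Lambda T^{-n/2}\quad(T>0).\tag{10}$$

*Interpolation.* A cube $I\in\mathcal P(x)$ either has side $h(x)/2$ or satisfies $u\notin3I$. In both cases $|I|^2\le\Delta(b)$ on its closure.

Change one coordinate of such a $b$ by a complex number of modulus at most $|I|/4$. The relative change in $\Delta$ is at most $1/2+1/16$. In particular $|\arg\Delta|<1$, so $f$ extends analytically in that coordinate. Since $y\le\sqrt{\Delta(b)}$, the extension is bounded by

$$C\Lambda e^\Lambda(y/\Delta(b))^\rho\le C\Lambda e^\Lambda|I|^{-n/2}.$$

The region of analyticity contains the rescaled ellipse with $\varrho=3/2$. Apply (9) one coordinate at a time, bounding the other interpolation operators by $P$. The $L^2(I)$ error is at most $C\Lambda e^\Lambda P^n(2/3)^P$.

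Let $\tilde f$ be the piecewise interpolant. The partition has $O(J)$ cubes and covers $|b-u|\le2^{J-1}y$. Hence

$$\|f-\tilde f\|_2\le C\Lambda\big(\sqrt J\,e^\Lambda P^n(2/3)^P+2^{-Jn/2}\big).$$

*Projection.* Let $\mathcal V$ be the space of piecewise polynomials on the top cubes. Refining the used cubes one at a time shows that the piecewise polynomials on $\mathcal P(x)$ form the orthogonal sum $\mathcal V\oplus\bigoplus_{I\in\mathcal T(x)}\mathcal W_I$. Thus $\tilde f-\Pi_xf$ is the projection of $\tilde f$ onto $\mathcal V$.

Expansion in Legendre polynomials shows that a unit vector of $\mathcal V$ has supremum at most $P^n(2^Jh(x))^{-n/2}$. By Cauchy–Schwarz, the projection of $f\mathbf 1_{|b-u|\le Ty}$ onto $\mathcal V$ has norm at most $C\Lambda P^n(T2^{-J})^{n/2}$. The remainder of $f$ is controlled by (10). Taking $T=2^{J/2}$ gives

$$\|f-\Pi_xf\|_2\le C\Lambda P^n\big(\sqrt J\,e^\Lambda(2/3)^P+2^{-Jn/4}\big).\tag{11}$$

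### A.3 Combining the Errors

Take $P=\lceil A(\Lambda+L)\rceil$ and $J=\lceil AL\rceil$. Since $\Lambda\le e^L$, a sufficiently large $A=A(Q)$ makes (11) at most $c\epsilon/\Lambda$, with $c$ as small as required.

With the home cube fixed, $\Pi_x$ is a fixed linear operator and commutes with differentiation in $x$. By (10) and Cauchy–Schwarz, each inner product in (7) differs from (4) by at most $\epsilon/2$, and the same holds for its gradient. The weights sum to at most one. Together with Section A.1, this proves both error bounds.

Computing $\Phi(x)$ takes $O(s)$ wave evaluations. It then takes one change of basis of order $O(P^n)$ per frequency and used cube, working from children to parents. The total is $O(s^2)$. ∎

## B Proof of Lemma 1

The differential of (6) is $\operatorname{tr}(\mathbf G\,d\mathbf C)$, where

$$\mathbf G=\tfrac12\big(D\mathbf C^{-1}-\mathbf C^{-1}\mathbf Y\mathbf Y^\top\mathbf C^{-1}\big).$$

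Let hats denote the quantities for the feature model. Every matrix on the segment from $\mathbf C$ to $\hat{\mathbf C}$ is at least $\beta^{-1}\mathbf I$. Hence $\|\mathbf G\|\le\Gamma^2$ along this segment, and $|\hat\ell-\ell|\le N^2\Gamma^2\epsilon$.

The resolvent identity gives $\|\hat{\mathbf C}^{-1}-\mathbf C^{-1}\|\le\beta^2N\epsilon$, and therefore $\|\hat{\mathbf G}-\mathbf G\|\le\beta\Gamma^2\epsilon$. Since $\partial\mathbf C/\partial\log\beta=-\beta^{-1}\mathbf I$, the error in the noise derivative is at most $N\Gamma^2\epsilon$.

A unit derivative in one latent affects at most $2N$ covariance entries. Each exact derivative is at most $\rho+\mathbb E_p\lambda$ in magnitude and is approximated within $2\epsilon$. The gradient error is thus at most $C(1+\mathbb E_p\lambda)\Gamma^3\epsilon$. Under (8), all three errors are at most $\delta/2$. ∎

## C Proofs of Proposition 2 and Theorem 1

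### C.1 A Weighted Separator

Put $\theta=1/(2\cdot6^n)$. With $C$ sufficiently large, let $\sigma(N)=C(J+\log N)$ if $n=1$, and $\sigma(N)=CJN^{1-1/n}$ otherwise.

**Lemma 2.** *Let a set $v$ of $N_v\ge2$ latents have nonnegative weights, with total $W>0$ and maximum $w_{\max}$. In $O(N_v\log N_v)$ operations one can find a partition $v=v_1\sqcup v_2$ such that*

$$\theta W\le\operatorname{weight}(v_1)<\max\{W/2,\ \theta W+w_{\max}\},$$

*and at most $\sigma(N_v)$ cubes are used by both parts.*

*Proof.* The *load* of a dyadic cube is the weight of the points whose home cubes it contains. Choose $I_0$ of least side $h_0$ among cubes of load at least $\theta W$. Such a cube exists because one orthant has weight at least $2^{-n}W$. It is a node of the compressed quadtree of the home cubes, which takes $O(N_v\log N_v)$ operations to build [9].

Call $x$ *low* if $h(x)<h_0$, and put $\zeta(x)=\operatorname{dist}_\infty(u,I_0)/h_0$. Let $j_0$ be least with $2^{j_0}>4N_v^{1/n}$. Partition $(0,1]$ into intervals $(a,a+4\cdot2^{-j_0}]$. Choose one containing fewer than $N_v^{1-1/n}$ of the values $\zeta(x)$, and keep its left endpoint $a$.

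Start $v_1$ with the low points satisfying $\zeta(x)\le a$. Their horizontal coordinates lie in $3I_0$. This set is a union of $6^n$ dyadic cubes of side $h_0/2$, each of load less than $\theta W$. The initial weight is therefore less than $W/2$. If it is below $\theta W$, add points with home cube $I_0$ one at a time until it reaches $\theta W$. The load of $I_0$ guarantees that this is possible. The weight bounds follow.

The points of $v_1$ use $O(J)$ cubes of side at least $h_0$. Consider a shared cube $I$ of side $2^{-j}h_0$, with $j\ge1$. Only low points use it, so $3I$ meets the boundary of the box $\{\operatorname{dist}_\infty(\cdot,I_0)\le ah_0\}$. There are $O(2^{j(n-1)})$ such cubes. Summing over $j\le j_0$ gives $O(\log N_v)$ if $n=1$ and $O(N_v^{1-1/n})$ otherwise.

If $j>j_0$, a point of $v_2$ using $I$ has $a<\zeta(x)\le a+3\cdot2^{-j}$. Fewer than $N_v^{1-1/n}$ points qualify, and each uses $O(J)$ cubes. ∎

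### C.2 Building the Tree

Let $\partial v$ be the set of cubes used both inside and outside $v$. We apply Lemma 2 recursively, with the standard device of balancing size and boundary alternately.

At even depths, use unit weights. Both parts then have at most $(1-\theta)N_v$ points, so the depth is $O(\log N)$.

At odd depths, charge each cube of $\partial v$ to one point of $v$ that uses it, and use the charges as weights. Then $w_{\max}=O(J)$. If $\partial v$ is empty, take $v_1=v$. Splits with an empty part are suppressed in the final tree.

A cube of $\partial v_i$ is either shared by the two children, or belongs to $\partial v$ and is used by only one child. Consequently every split satisfies

$$|\partial v_1|+|\partial v_2|\le|\partial v|+2\sigma(N_v).\tag{$*$}$$

At odd depths we also have $|\partial v_i|\le(1-\theta)|\partial v|+O(\sigma(N))$. Every two levels thus contract the boundary by a constant factor and add $O(\sigma(N))$. The root has empty boundary, so $|\partial v|=O(\sigma(N))$ throughout. Multiplying by $m$ gives the width bounds.

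After the used cubes are sorted once, each level costs $O(NJ+N\log N)$. This proves Proposition 2. ∎

### C.3 Integrating Out the Weights

Up to a known constant, $\hat\ell$ is the negative log marginal likelihood of $\mathbf Y=\boldsymbol\Phi\mathbf W+\mathbf E$. Here $\mathbf W$ has independent standard normal entries, and $\mathbf E$ has independent $\mathcal N(0,\beta^{-1})$ entries.

At a node $v$, store the negative log density of its data, conditional on the weights belonging to $\partial v$. As a function of those weights it has the form

$$\tfrac12\operatorname{tr}(\mathbf W^\top\mathbf A_v\mathbf W)-\operatorname{tr}(\mathbf B_v^\top\mathbf W)+c_v,\qquad\mathbf A_v\succeq0.$$

There are two ways to compute it.

*From the children.* Add their quadratic forms and integrate out the weights that have become interior. This requires the inverse and determinant of the identity plus a positive semidefinite matrix. With $f_v=m(|\partial v_1|+|\partial v_2|)$, the cost is $O(1+f_v^3+f_v^2D)$.

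*Directly.* Conditional on the boundary weights, each data column has covariance $\beta^{-1}\mathbf I+\boldsymbol\Phi_{v,\mathrm{int}}\boldsymbol\Phi_{v,\mathrm{int}}^\top$, where only interior columns are kept. If $N_v$, $s$ and $m|\partial v|$ are at most $t$, the cost is $O(N_vt(t+D))$.

For $Q=2$, choose $t=\Theta(s)$ at least as large as $s$ and the width. This is possible because $\log N=O(J)$. Treat the maximal nodes with at most $t$ points directly, at total cost $O(Nt(t+D))$. Each depth has at most $N/t$ larger nodes, each costing $O(t^2(t+D))$. This gives the planar bound.

For $Q\ge3$, treat the leaves directly and put $t=s\,\tau_Q(N)$. Let $a\in\{2,3\}$. Since $a(1-1/n)\ge1$, the nodes at any one depth satisfy $\sum_v\sigma(N_v)^a\le\sigma(N)^a$. By $(*)$ and Minkowski's inequality, the $\ell^a$ norm of $(f_v)$ increases by at most $2m\sigma(N)=O(t)$ from one depth to the next. Summing over depths gives

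$$\sum_vf_v^a=O(t^a\log^{a+1}N).$$

The features and leaves cost $O(Ns(s+D))$, which is absorbed because $t^2\ge Ns^2$.

Once the supports and tree are fixed, this computation consists of smooth elementary operations. Reverse-mode differentiation [5] gives all derivatives of $\hat\ell$ at a constant multiple of its cost. Lemma 1 completes the proof of Theorem 1. ∎

## D Proof of Theorem 2

### D.1 Bounding the Condition Number

The next lemma is a discrete form of Herz's argument for the Kunze–Stein phenomenon [11].

**Lemma 3.** *Every kernel (5) satisfies $\|\mathbf K\|\le C\mu\log^3N$.*

*Proof.* By (3), entries at distance greater than $r_0=C\log N$ are at most $1/N$ in magnitude. Together they contribute at most one to the norm.

For the other entries, apply Schur's test with weights $y_i^\rho$. The function $\log y$ is the Busemann function of the point at infinity. By (2) and symmetry, the mean of $y^\rho$ over the sphere of radius $r$ about $x_i$ is $\phi_0(r)y_i^\rho$. Both $y^\rho$ and the majorant in (3) change by bounded factors on unit balls. The unit balls around the latents overlap at most $\mu$ times. Hence

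$$\sum_{j:\,d(x_i,x_j)\le r_0}|K_{ij}|\,y_j^\rho\le C\mu\,y_i^\rho\int_0^{r_0+1}(1+r)e^{-\rho r}\phi_0(r)\sinh^nr\,dr\le C\mu\,y_i^\rho\log^3N.\qquad∎$$

It follows that $\mathbf T=\mathbf I+\beta\boldsymbol\Phi^\top\boldsymbol\Phi$ has spectrum in $[1,\kappa]$, where $\kappa=2+C\beta\mu\log^3N$. The algorithm can estimate $\mu$ within a constant factor by counting latents with the same home cube.

### D.2 Approximating the Pivots

Order the columns by nondecreasing cube side. Let $\mathbf T_a$ be the leading $a\times a$ block of $\mathbf T$. Its spectrum also lies in $[1,\kappa]$, and Cramer's rule gives $(\mathbf T_a^{-1})_{aa}=\det\mathbf T_{a-1}/\det\mathbf T_a$. The determinant lemma and the Woodbury identity yield

$$\hat\ell=-\frac D2\sum_a\log(\mathbf T_a^{-1})_{aa}-\frac{ND}2\log\beta+\frac\beta2\|\mathbf Y\|_F^2-\frac{\beta^2}2\operatorname{tr}(\mathbf Y^\top\boldsymbol\Phi\mathbf T^{-1}\boldsymbol\Phi^\top\mathbf Y).$$

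The $j$th Chebyshev coefficient of $1/z$ on $[1,\kappa]$ is $O(e^{-cj/\sqrt\kappa})$. Truncation therefore gives a polynomial $\pi$ of degree $g=O(\sqrt\kappa\log(\kappa/\eta))$ such that $\pi(z)-1/z$ and its derivative are at most $\eta$ in magnitude. Replace every inverse in the display by $\pi$ of the same matrix.

Each inverse changes by at most $\eta$ in operator norm. Its derivative in a symmetric direction $\dot{\mathbf T}_a$ changes by at most $\eta\|\dot{\mathbf T}_a\|_F$ in Frobenius norm. Indeed, in an eigenbasis the derivative of a matrix function multiplies entries by divided differences.

For a unit change in one latent or in $\log\beta$, (10) and (11) give $\|\dot{\mathbf T}_a\|_F\le C\beta(\Lambda+N)$. The exact arguments of the logarithms are at least $1/\kappa$. Thus, for $\eta\le1/(2\kappa)$, the errors in the value and in each derivative are at most $\eta$ times a fixed polynomial in $\Gamma,\Lambda,s,\kappa$.

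All four quantities are $e^{O(L)}$. Taking $\eta=e^{-CL}$ makes these errors at most $\delta/2$ and gives $g=O(\sqrt{1+\beta\mu}\,L^{5/2})$.

### D.3 Counting Operations

To compute $\pi(\mathbf T_a)_{aa}$, start from the $a$th coordinate vector and perform $g$ sparse multiplications by $\mathbf T_a$. We apply this matrix through the first $a$ columns of $\boldsymbol\Phi$. Each multiplication costs $O(s)$ per latent reached.

Let $I$ be the cube of column $a$. Every cube involved has side at most $|I|$, by the ordering. Two latents sharing such a cube have horizontal $\ell^\infty$ distance at most $3|I|$, and their home sides differ by a factor at most $2^J$. Every latent reached therefore satisfies

$$2^{-gJ}|I|\le h(x)\le|I|,\qquad\operatorname{dist}_\infty(u,I)\le3g|I|.$$

For a fixed latent, these conditions allow $gJ+1$ scales, $O(g^n)$ cubes at each scale, and $m$ columns per cube. It is thus reached for $O(sg^{n+1})$ pivots, at cost $O(gs)$ each. All pivots together cost $O(Ns^2g^{Q+1})$.

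The data term costs $O(NsgD)$. Reverse-mode differentiation supplies the derivatives at the same order of cost, and Lemma 1 finishes the proof. ∎

## E Proof of Theorem 3

In this appendix, constants may also depend on $k$ and $\beta$.

### E.1 Weakly Interacting Pairs

**Lemma 4.** *Let $Z=\{x_i,x_i':i\le N_0\}$ consist of $2N_0$ distinct latents with*

$$k(x_i,x_i')\ge\tfrac12,\qquad\sum_{z,z'\in Z}k(z,z')^2\le AN_0.$$

*Put $\hat{\mathbf G}=[\hat{\mathbf C}(x_i,x_j')]$. There is $c=c(A,\beta)>0$ with the following properties. Off-diagonal error at most $\epsilon\le1/4$ implies $\operatorname{rank}\hat{\mathbf G}\ge c\min\{N_0,\epsilon^{-2}\}$. Also, $\mathrm{KL}\le cN_0$ implies $\operatorname{rank}\hat{\mathbf G}\ge cN_0$.*

*Proof.* In the first case, $\operatorname{tr}\hat{\mathbf G}\ge N_0/4$ and $\|\hat{\mathbf G}\|_F^2\le2AN_0+2N_0^2\epsilon^2$. The claim follows, as in [1], from

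$$(\operatorname{tr}\hat{\mathbf G})^2\le\operatorname{rank}(\hat{\mathbf G})\,\|\hat{\mathbf G}\|_F^2.$$

For the second case, let $\#_t$ count singular values greater than $t$. Weyl's inequalities give

$$\#_{t+t'}(\mathbf A+\mathbf B)\le\#_t(\mathbf A)+\#_{t'}(\mathbf B),\qquad\#_{tt'}(\mathbf A\mathbf B)\le\#_t(\mathbf A)+\#_{t'}(\mathbf B).$$

Put $\mathbf G=[k(x_i,x_j')]$ and $\gamma=1/(64A)$. The singular values of $\mathbf G$ sum to at least $N_0/2$. Those not exceeding $1/4$ contribute at most $N_0/4$. Cauchy–Schwarz therefore gives $\#_{1/4}(\mathbf G)\ge4\gamma N_0$.

Suppose $\operatorname{rank}\hat{\mathbf G}\le\gamma N_0$. The matrix $\mathbf E=\hat{\mathbf C}_Z-\mathbf C_Z$ contains $\hat{\mathbf G}-\mathbf G$ as a submatrix, so $\#_{1/4}(\mathbf E)\ge3\gamma N_0$. Since $\|\mathbf C_Z\|_F^2\le(2A+4\beta^{-2})N_0$, some $t=t(A,\beta)$ satisfies $\#_t(\mathbf C_Z)\le\gamma N_0$.

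Write $\mathbf E=\mathbf C_Z^{1/2}\mathbf H\mathbf C_Z^{1/2}$. The product inequality shows that at least $\gamma N_0$ eigenvalues $\eta_j$ of $\mathbf H$ exceed $1/(4t)$ in magnitude. The divergence between the marginals on $Z$ equals

$$\frac12\sum_j\Big(\log(1+\eta_j)+\frac1{1+\eta_j}-1\Big).\tag{12}$$

Every term is nonnegative, and at least $\gamma N_0$ terms exceed a positive constant. Marginalization cannot increase the divergence, so $\mathrm{KL}>cN_0$ for sufficiently small $c$. ∎

By continuity, choose $a\in(0,1]$ with $k\ge1/2$ on $[0,a]$. Estimate (3) gives $k(r)^2\le Ce^{-3nr/4}$. For points of height at most one, (1) then implies

$$k(x,x')^2\le C\min\big\{|u-u'|^{-3n/2},\ (y/y')^{3n/4},\ (y'/y)^{3n/4}\big\}.\tag{13}$$

### E.2 Proof of Part (a)

Take $N$ points $(az,1)$, with $z\in\mathbb Z^n$ and $|z|=O(N^{1/n})$, containing $\lfloor N/2\rfloor$ disjoint pairs of lattice neighbors. By (1), they lie within distance $(\log N)/n+O(1)$ of $(0,N^{1/n})$.

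Paired points are at distance at most $a$. Since $3n/2>n$, (13) is summable over the lattice, so Lemma 4 applies. The block $\hat{\mathbf G}$ contains no diagonal entry of $\hat{\mathbf C}$, and hence has rank at most $r$. ∎

### E.3 Proof of Part (b)

We construct a grid of *terminals*, joined by lines whose consecutive points are at distance at most $a$.

For $Q\ge3$, put $g=\lfloor N^{1/n}\rfloor$. The terminals are $(az,1)$ for $z\in\{0,\dots,g-1\}^n$, and the lines are the axis-parallel grid lines.

For $Q=2$, put $g=\lfloor(\log N)/2\rfloor$. The terminals are $(aj,e^{-ai})$ for $0\le i,j<g$, and the lines are the rows and columns. Subdivide each gap in row $i$ into $\lceil e^{ai}\rceil$ equal parts by adding latents. This uses at most $g^2(\sqrt N+1)\le N$ points for large $N$.

In either case, add arbitrary further points to reach $N$. The terminal grid has dimension $n'=\max\{2,n\}$, and $g^{n'-1}=\Theta(\tau_Q(N))$.

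Given a cluster tree, repeatedly descend to the child with more terminals. This reaches a node $v$ containing between one third and two thirds of them. Two independent uniform terminals lie on different sides of the cut with probability at least $4/9$.

Pass from the first terminal to the second by changing one grid coordinate at a time. Each step lies on a uniformly distributed line in its direction. In some direction, therefore, at least a fraction $4/(9n')$ of the lines meet both $v$ and $v^c$.

On each such line choose consecutive latents $x_i\in v$ and $x_i'\notin v$. This gives $N_0\ge c\,\tau_Q(N)$ disjoint pairs with $k(x_i,x_i')\ge1/2$.

It remains to check the sum in Lemma 4. For $Q\ge3$, the lattice summation of Section E.2 applies. For $Q=2$, the pairs lie either on distinct rows or on distinct columns. For rows, the height terms in (13) give a geometric series. For columns, the horizontal term gives $\sum_{j\ge1}j^{-3/2}$. In every case the sum is $O(N_0)$.

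Finally, $\hat{\mathbf G}$ is a submatrix of $\hat{\mathbf C}[v,v^c]$. Both conclusions follow from Lemma 4. ∎
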